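\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=2.54cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dr}{\mathrm{dr}}

\title{A Short Proof of Efficiency for\\ Median Optimal Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A median optimal treatment regime gives each subject the treatment with the larger conditional median outcome. Its value is measured by the Average Conditional Median Effect (ACME). Leqi and Kennedy found the nonparametric efficiency bound for the ACME and showed that a doubly robust-style estimator attains it, for a fixed policy and, under a margin condition, for the optimal one. Their argument builds a von Mises expansion, differentiates its remainder along submodels, and appeals to the local asymptotic minimax theorem. We give a short, self-contained proof without these steps. One integral identity bounds the bias of the estimator for every policy. The same identity, with the denominator of the bias correction held fixed, gives the influence function without differentiating any nuisance function. The sharp minimax constant then follows from the Cauchy--Schwarz inequality and the mean value theorem. Our assumptions are slightly weaker than the original ones.
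\end{abstract}

\section{Introduction}
\label{sec:introduction}

A treatment regime is a rule for choosing a treatment from a subject's covariates. Regimes are usually compared through mean outcomes, for which efficient inference is well understood \citep{murphy2003,luedtke2016}. Since a few extreme outcomes can dominate a mean, \citet{leqi2021} proposed comparing conditional medians, and summarizing a policy by its Average Conditional Median Effect (ACME). Their main result identifies the efficiency bound for the ACME (their Section~5) and shows that a doubly robust-style estimator attains it (their Section~6.1). This paper gives a simpler proof of that result.

The original proof starts from a von Mises expansion between two distributions and shows that its remainder is a sum of products of nuisance errors. Efficiency is obtained by differentiating this remainder along a submodel and citing the local asymptotic minimax theorem \citep{vandervaart2002}. However, three nuisance functions move along a submodel: the propensity score, the conditional median, and the density at that median. The last is awkward, since a bounded perturbation of a smooth density need not be continuous. The estimator is then analyzed twice, once for a fixed policy and once for a learned one.

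Related work treats parts of the problem in greater generality. Influence functions and debiased estimators for functionals of conditional quantiles are developed by \citet{ichimura2022}, \citet{chernozhukov2021,chernozhukov2022} and \citet{escanciano2026}. Closest to our bias calculation is \citet{kallus2023}, who bound the conditional bias for statistics defined by moment equations, assuming second derivatives; they do not prove the efficiency statement. \citet{yang2023} compute the influence function by implicit differentiation of the conditional quantile. \citet{chen2026} deduce pathwise differentiability from Neyman orthogonality, a connection that goes back to \citet{newey1994}. Their theorem assumes that the nuisance is differentiable along submodels and that the estimating function is Fr\'echet differentiable in $L_2$, and the indicator in a median equation violates the second condition. For lower bounds, the usual elementary route is the van Trees inequality \citep{gill1995,gassiat2024,takatsu2024}, which averages over a prior on the submodel.

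Our proof rests on two observations.
\begin{itemize}
\item \emph{The denominator can be frozen.} At the median of a perturbed distribution, the bias correction has mean zero under that distribution whatever its denominator is. We may therefore keep the unperturbed denominator. The perturbed propensity score and the perturbed density at the median drop out, and all we need about the median is that it moves by $O(t)$.
\item \emph{Two values of the target suffice.} An estimator with small risk has small bias at both ends of a path, and its expectation cannot change quickly in between. This gives the sharp lower bound without a prior or a limit experiment.
\end{itemize}

\begin{remark}
The estimand, the estimators and the results being reproved are due to \citet{leqi2021}, and Lemma~\ref{lem:bias} is an integral form of their Taylor expansion. That a correction of this type is centered for any weight is a known robustness property \citep{chernozhukov2021,chernozhukov2022}. Deriving minimax bounds from the Cram\'er--Rao inequality for biased estimators is the method of \citet{hodges1951}. The sample splitting step \citep{chernozhukov2018,kennedy2020sharp} and the margin step \citep{audibert2007,luedtke2016} are standard and also appear in the original proof. Our contribution is the shorter route: a different argument for efficiency, and a single argument for the two estimation theorems.
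\end{remark}

After fixing notation (Section~\ref{sec:preliminaries}), we state the one lemma we need and deduce the influence function, the efficiency bound and the local minimax bound (Section~\ref{sec:efficiency}). Section~\ref{sec:estimation} shows that the bound is attained. Section~\ref{sec:cmte} shows that the lemma also gives the remaining theorem of \citet{leqi2021}, on the conditional median treatment effect (CMTE). Appendix~\ref{app:proofs} contains complete proofs, which use only textbook probability.

\section{Preliminaries}
\label{sec:preliminaries}

The data are iid copies of $Z=(X,A,Y)\sim\Pb$, with covariates $X$ in a Euclidean set $\mathcal{X}$, treatment $A\in\{0,1\}$ and a real outcome $Y$. Given $X=x$ and $A=a$, the outcome has distribution function $F_a(y\mid x)$ and density $f_a(y\mid x)$. Write
\begin{align*}
\pi_a(x)&=\Pb(A=a\mid X=x), & m_a(x)&=\inf\{y: F_a(y\mid x)\ge 1/2\},\\
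f_{a,m}(x)&=f_a(m_a(x)\mid x), & v_a(x)&=\pi_a(x)f_{a,m}(x).
\end{align*}
A policy is a measurable map $d:\mathcal{X}\to\{0,1\}$; the constants $0$ and $1$ count as policies. A subscript $d$ means evaluation at $a=d(x)$, so that $m_d(x)=m_{d(x)}(x)$. The ACME of $d$ is
\[
\psi_d=\psi_d(\Pb)=\E[m_d(X)],
\]
and whenever we write $\psi_d$ we assume this expectation is finite. Under consistency, positivity and exchangeability, it is the average conditional median of the potential outcome under $d$. Our results concern only the observed distribution.

\begin{assumption}
\label{as:model}
There are constants $\epsilon,M_0,L>0$ such that, almost surely and for $a\in\{0,1\}$,
\[
\pi_a(X)\ge\epsilon,\qquad f_{a,m}(X)\ge M_0,\qquad
|f_a(y\mid X)-f_{a,m}(X)|\le L\,|y-m_a(X)|\quad\text{for all } y\in\mathbb{R}.
\]
\end{assumption}

Assumption~\ref{as:model} is in force throughout. It holds in the model $\mathcal{P}$ of \citet{leqi2021}, which requires in addition that $f_{a,m}\le M_1$ and that $f_a(\cdot\mid X)$ be differentiable and $L$-Lipschitz.\footnote{This remains true if smoothness is required only on an interval supporting $Y$. The distance $r$ from the median to an endpoint satisfies $1/2\le M_1r+Lr^2/2$, so $r\ge r_0$ for a constant $r_0>0$, and $L$ can be replaced by $\max(L,M_1/r_0)$.}

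\paragraph{Additional Notation}
For a possibly estimated function $\varphi$, let $\Pb\varphi=\int\varphi\,d\Pb$ and $\|\varphi\|^2=\Pb\varphi^2$, with $\varphi$ held fixed in the integral. The average over $Z_1,\dots,Z_n$ is $\Pb_n\varphi$. The symbol $\lesssim$ hides a constant factor. We often omit the argument $X$.

\section{Efficiency Bound}
\label{sec:efficiency}

In this section we identify the efficient influence function of $\psi_d$ and show that its variance bounds the local minimax risk from below. For a policy $d$, a candidate median $q:\mathcal{X}\to\mathbb{R}$ and a denominator $u:\mathcal{X}\to(0,\infty)$, define
\[
\xi_d(q,u)=q(X)+\frac{\one\{A=d(X)\}}{u(X)}\Big(\frac12-\one\{Y\le q(X)\}\Big).
\]
We call the second summand the correction. At the true functions we write $\xi_d=\xi_d(m_d,v_d)$ and $\phi_d=\xi_d-\psi_d$. One can think of $\xi_d(q,u)$ as a noisy Newton step from $q$ toward the median. The next lemma bounds the error of that step.

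\begin{lemma}
\label{lem:bias}
Almost surely, for all $d$, $q$ and $u$,
\[
\big|\E[\xi_d(q,u)\mid X]-m_d\big|\le\frac{|q-m_d|}{u}\Big(|u-v_d|+\frac L2\,|q-m_d|\Big).
\]
In particular, $\E[\xi_d\mid X]=m_d$.
\end{lemma}

As in the original proof, the submodels are bounded tilts of $\Pb$. Let $\mathcal{H}$ be the set of measurable $h$ with $|h|\le1$, $\Pb h=0$ and $\|h\|>0$. For $h\in\mathcal{H}$ and $|t|<1$, put $d\Qb_t=(1+th)\,d\Pb$. This path has score $h$ and Fisher information $\|h\|^2$ at $t=0$. Taking $q$ in Lemma~\ref{lem:bias} to be the median under $\Qb_t$, and keeping $u=v_d$, gives the pathwise derivative.

\begin{corollary}
\label{cor:derivative}
For every policy $d$ and every $h\in\mathcal{H}$, as $t\to0$,
\[
\psi_d(\Qb_t)=\psi_d+t\,\Pb(h\phi_d)+o(t).
\]
\end{corollary}

Multiples of elements of $\mathcal{H}$ are dense among the mean-zero functions in $L_2(\Pb)$. So when $\phi_d$ has finite variance, it is the only such function that represents the derivative; that is, it is the efficient influence function. The nonparametric efficiency bound is the supremum of the Cram\'er--Rao bounds of the submodels, which we now evaluate.

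\begin{theorem}
\label{thm:bound}
For every policy $d$, the efficiency bound for $\psi_d$ is
\[
\sup_{h\in\mathcal{H}}\frac{\{\Pb(h\phi_d)\}^2}{\|h\|^2}=\Var(\phi_d)
=\E\left[\frac{d(X)}{4\pi_1(X)f_{1,m}^2(X)}+\frac{1-d(X)}{4\pi_0(X)f_{0,m}^2(X)}\right]+\Var\{m_d(X)\}=:\sigma_d^2 .
\]
\end{theorem}

The bound constrains all estimators, regular or not, in the following sense.

\begin{corollary}
\label{cor:minimax}
For every policy $d$ and every sequence of estimators $T_n=T_n(Z_1,\dots,Z_n)$,
\[
\inf_{\delta>0}\ \liminf_{n\to\infty}\ \sup_{\mathrm{TV}(\Qb,\Pb)<\delta}
n\,\E_{\Qb}\big[\{T_n-\psi_d(\Qb)\}^2\big]\ge\sigma_d^2,
\]
where $\mathrm{TV}$ is total variation distance and $\Qb$ ranges over distributions for which $\psi_d(\Qb)$ is defined.
\end{corollary}

Both statements allow $\sigma_d^2=\infty$. They also hold with the alternatives confined to $\mathcal{P}$; see Remark~\ref{rem:smooth}.

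\section{Estimation of the ACME}
\label{sec:estimation}

In this section we show that the bound is attained. Let $\wh\pi_a$, $\wh m_a$ and $\wh f_{a,\wh m}$ be estimates of $\pi_a$, $m_a$ and $f_{a,m}$, computed from a training sample $Z^{n,0}$ independent of $Z_1,\dots,Z_n$. Put $\wh v_a=\wh\pi_a\wh f_{a,\wh m}$. The doubly robust-style estimator of \citet{leqi2021} is
\[
\wh\psi_{d,\dr}=\Pb_n\wh\xi_d,\qquad\text{where }\ \wh\xi_d=\xi_d(\wh m_d,\wh v_d).
\]
Its bias is governed by the second-order quantity
\begin{equation}
\label{eq:Rn}
R_n=\sum_{a=0}^1\|\wh m_a-m_a\|\big(\|\wh v_a-v_a\|+\|\wh m_a-m_a\|\big).
\end{equation}

\begin{assumption}
\label{as:estimates}
For some constant $\kappa>0$, almost surely $\wh v_a(X)\ge\kappa$ for $a\in\{0,1\}$.
\end{assumption}

The original conditions $\epsilon\le\wh\pi_a\le1-\epsilon$ and $M_0\le\wh f_{a,\wh m}\le M_1$ imply this with $\kappa=\epsilon M_0$.

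\subsection{ACME of a Fixed Policy}

We first consider a policy specified in advance.

\begin{theorem}
\label{thm:fixed}
Suppose Assumption~\ref{as:estimates} holds and $\|\wh\xi_d-\xi_d\|=o_\Pb(1)$. Then
\[
\wh\psi_{d,\dr}-\psi_d=(\Pb_n-\Pb)\xi_d+O_\Pb(R_n)+o_\Pb(n^{-1/2}).
\]
If also $\sigma_d^2<\infty$ and $R_n=o_\Pb(n^{-1/2})$, then $\sqrt n(\wh\psi_{d,\dr}-\psi_d)\rightsquigarrow\mathcal{N}(0,\sigma_d^2)$.
\end{theorem}

The condition on $R_n$ holds, for instance, if $\|\wh m_a-m_a\|=o_\Pb(n^{-1/4})$ and $\|\wh v_a-v_a\|=O_\Pb(n^{-1/4})$.

\subsection{ACME of the Optimal Policy}

Let $\gamma=m_1-m_0$ be the CMTE, so that $d^*=\one\{\gamma>0\}$ is the median optimal policy. Let $\wh\gamma$ be any estimate of $\gamma$ computed from the training sample, and put $\wh d^*=\one\{\wh\gamma>0\}$. The cost of using $\wh d^*$ in place of $d^*$ depends on how many subjects have an effect near zero.

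\begin{assumption}[Margin Condition]
\label{as:margin}
There are $c,\alpha>0$ with $\Pb(|\gamma(X)|\le s)\le(cs)^\alpha$ for all $s>0$.
\end{assumption}

The inequality is automatic when $cs>1$.

\begin{theorem}
\label{thm:optimal}
Suppose Assumptions~\ref{as:estimates} and~\ref{as:margin} hold and $\|\wh\xi_{\wh d^*}-\xi_{d^*}\|=o_\Pb(1)$. Then
\[
\wh\psi_{\wh d^*,\dr}-\psi_{d^*}=(\Pb_n-\Pb)\xi_{d^*}+O_\Pb\big(R_n+\|\wh\gamma-\gamma\|_\infty^{1+\alpha}\big)+o_\Pb(n^{-1/2}).
\]
If also $\sigma_{d^*}^2<\infty$, $R_n=o_\Pb(n^{-1/2})$ and $\|\wh\gamma-\gamma\|_\infty=o_\Pb(n^{-1/(2+2\alpha)})$, then $\sqrt n(\wh\psi_{\wh d^*,\dr}-\psi_{d^*})\rightsquigarrow\mathcal{N}(0,\sigma_{d^*}^2)$.
\end{theorem}

Under these rates, learning the policy has no first-order effect, and the limiting variance is the bound of Theorem~\ref{thm:bound} at $d^*$.

\section{Estimation of the CMTE}
\label{sec:cmte}

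Because Lemma~\ref{lem:bias} is pointwise in $X$, it can be averaged against the weights of a linear smoother as well as against $\Pb$. Let $w_i=w_i(x;X_1,\dots,X_n)$ be such weights. Using the two constant policies, define the pseudo-outcomes $g=\xi_1-\xi_0$ and $\wh g=\wh\xi_1-\wh\xi_0$. The CMTE estimator of \citet{leqi2021} and its oracle version are
\[
\wh\gamma_\dr(x)=\sum_{i=1}^n w_i\,\wh g(Z_i),\qquad \wt\gamma(x)=\sum_{i=1}^n w_i\,g(Z_i).
\]
With the convention $0/0=0$, set
\[
\|\varphi\|_w^2=\frac{\sum_i|w_i|\int\varphi^2\,d\Pb(\cdot\mid X_i)}{\sum_i|w_i|},\qquad
\|\varphi\|_{w^2}^2=\frac{\sum_iw_i^2\int\varphi^2\,d\Pb(\cdot\mid X_i)}{\sum_iw_i^2}.
\]
Let $R_{n,w}$ be \eqref{eq:Rn} with $\|\cdot\|_w$ in place of $\|\cdot\|$, and let $b(x)=(\sum_i|w_i|)^2R_{n,w}^2$. Given Lemma~\ref{lem:bias}, the proof of the next result is the argument of \citet{kennedy2020cate} and \citet{leqi2021}; we include it for completeness.

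\begin{theorem}
\label{thm:cmte}
Suppose Assumption~\ref{as:estimates} holds and $\Var\{g(Z)\mid X\}\ge\sigma_{\min}^2>0$. Then for each $x$,
\[
\{\wh\gamma_\dr(x)-\gamma(x)\}^2\lesssim\{\wt\gamma(x)-\gamma(x)\}^2+b(x)
+O_\Pb\Big(\|\wh g-g\|_{w^2}^2\,\E\big[\{\wt\gamma(x)-\gamma(x)\}^2\big]\Big).
\]
\end{theorem}

\begin{remark}
The statement in Section~7.1 of \citet{leqi2021} squares the leading factor $\|\wh m_a-m_a\|_w$ of $R_{n,w}$, whereas their proof gives the first power, as above. The square is a misprint. To see this, let $Y$ be standard normal and independent of $(X,A)$, with $\pi_1=1/2$ and $w_i=1/n$. Use the true functions in arm $0$, and take $\wh m_1=s$ and $\wh v_1=(1+s)v_1$ with $s=n^{-1/8}$. The bias is $s^2+O(s^3)$, so the squared error has order $n^{-1/2}$, while the printed bound is $O_\Pb(n^{-3/4})$.
\end{remark}

\section{Discussion}

We obtained the efficiency theory of the ACME from one bound on a Newton step. At an estimated median, the bound controls the bias of the estimator. At a perturbed median, with the denominator frozen, it gives the pathwise derivative. In both uses the expectation is taken under $\Pb$, which explains why only the true density has to be regular, and only relative to its value at the median.

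Our lower bound argument is specific to squared error, the loss considered by \citet{leqi2021}; it does not replace the H\'ajek--Le Cam theory for general losses. It would be interesting to see whether freezing the denominator also shortens the analysis of time-varying treatments, where several such denominators are nested.

\clearpage
\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs in Section~\ref{sec:efficiency}}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Since $F_d(m_d\mid X)=1/2$,
\[
\E[\xi_d(q,u)\mid X]-m_d
=q-m_d-\frac{\pi_d}{u}\Big\{F_d(q\mid X)-\frac12\Big\}
=\frac1u\int_{m_d}^{q}\{u-\pi_df_d(y\mid X)\}\,dy .
\]
By Assumption~\ref{as:model}, the integrand is at most $|u-v_d|+L|y-m_d|$ in absolute value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:derivative}]
Let $q_t(x)$ be the median of $Y$ given $X=x$ and $A=d(x)$ under $\Qb_t$. This conditional law has density proportional to $(1+th)f_d$, so
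\begin{equation}
\label{eq:median}
\int\Big(\frac12-\one\{y\le q_t(x)\}\Big)\{1+th(x,d(x),y)\}\,f_d(y\mid x)\,dy=0 .
\end{equation}
The part of this integral that involves $h$ is at most $|t|/2$ in absolute value. Also, $f_d\ge M_0/2$ within distance $M_0/(2L)$ of $m_d$. These two facts give
\[
\frac{M_0}{2}\min\Big(|q_t-m_d|,\frac{M_0}{2L}\Big)\le\Big|F_d(q_t\mid X)-\frac12\Big|\le\frac{|t|}{2},
\]
and therefore
\begin{equation}
\label{eq:shift}
|q_t-m_d|\le|t|/M_0\qquad\text{for }|t|<t_0:=\min\{1,M_0^2/(2L)\}.
\end{equation}

Now multiply \eqref{eq:median} by the bounded function $\pi_d(x)/v_d(x)$ and integrate over $x$ under $\Pb$. This shows that the correction in $\xi_d(q_t,v_d)$ has mean zero under $\Qb_t$. Hence
\[
\psi_d(\Qb_t)=\Qb_t\,\xi_d(q_t,v_d)=\Pb\,\xi_d(q_t,v_d)+t\,\Pb\{h\,\xi_d(q_t,v_d)\}.
\]
The first term on the right is $\psi_d+O(t^2)$, by \eqref{eq:shift} and Lemma~\ref{lem:bias} with $u=v_d\ge\epsilon M_0$. For the second, \eqref{eq:shift} shows that $\xi_d(q_t,v_d)-\xi_d$ is uniformly bounded and tends to zero outside the null event $\{Y=m_d(X)\}$. By bounded convergence, $\Pb\{h\,\xi_d(q_t,v_d)\}\to\Pb(h\xi_d)=\Pb(h\phi_d)$.
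\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The correction $\xi_d-m_d$ has mean zero given $X$, and its square is $\one\{A=d(X)\}/(4v_d^2)$. So $\Var(\phi_d)=\E[\pi_d/(4v_d^2)]+\Var(m_d)$, which is the stated formula.

By Cauchy--Schwarz, the supremum is at most $\Var(\phi_d)$. Conversely, let $\varphi_k=\phi_d\one\{|\phi_d|\le k\}$ with $k$ large, and take $h\in\mathcal{H}$ proportional to $\varphi_k-\Pb\varphi_k$. The ratio is then $\|\varphi_k\|^4/\Var(\varphi_k)\ge\|\varphi_k\|^2$, and $\|\varphi_k\|^2$ increases to $\Var(\phi_d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Fix $\delta>0$ and $h\in\mathcal{H}$. Put $\rho=n^{-1/4}$, with $n$ so large that $\rho<\min(\delta,t_0)$. Then $\mathrm{TV}(\Qb_t,\Pb)<\delta$ for $0\le t\le\rho$. Write $\E_t$ for expectation when the sample is drawn from $\Qb_t$, and let
\[
r_n^2=\sup_{0\le t\le\rho}\E_t\big[\{T_n-\psi_d(\Qb_t)\}^2\big].
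\]
We may assume $r_n<\infty$. Then $\E_tT_n=\E_0[T_n\prod_i\{1+th(Z_i)\}]$ is a polynomial in $t$. Its derivative is $\E_t[T_nS_t]$, where
\[
S_t=\sum_{i=1}^n\frac{h(Z_i)}{1+th(Z_i)},\qquad \E_tS_t=0,\qquad
\E_tS_t^2=n\,\Pb\Big(\frac{h^2}{1+th}\Big)\le\frac{n\|h\|^2}{1-\rho}.
\]
Since $\E_t[T_nS_t]=\E_t[\{T_n-\psi_d(\Qb_t)\}S_t]$, Cauchy--Schwarz bounds the absolute value of the derivative by $r_n\|h\|\sqrt{n/(1-\rho)}$ on $[0,\rho]$. The absolute bias of $T_n$ is at most $r_n$ at $t=0$ and at $t=\rho$. So by the mean value theorem,
\[
\frac{|\psi_d(\Qb_\rho)-\psi_d|}{\rho}
\le\frac{2r_n+|\E_\rho T_n-\E_0T_n|}{\rho}
\le\sqrt n\,r_n\Big(2n^{-1/4}+\frac{\|h\|}{\sqrt{1-\rho}}\Big).
\]
The left side tends to $|\Pb(h\phi_d)|$ by Corollary~\ref{cor:derivative}. Thus $\liminf_n nr_n^2\ge\{\Pb(h\phi_d)\}^2/\|h\|^2$. Take the supremum over $h$ and apply Theorem~\ref{thm:bound}.
\end{proof}

\begin{remark}
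\label{rem:smooth}
If $\Pb\in\mathcal{P}$, the paths can be kept inside $\mathcal{P}$, with the constants in its definition allowed to depend on the distribution. Restrict to those $h$ that have a bounded derivative in $y$. Every bounded function is a bounded almost sure limit of such functions, so the supremum in Theorem~\ref{thm:bound} is unchanged. Integrating $|(f_a^2)'|\le2Lf_a$ from the median gives $f_a^2\le M_1^2+L$. Hence, for small $t$, the tilted density $(1+th)f_a/(1+t\,\E[h\mid X,A=a])$ is uniformly bounded, differentiable and uniformly Lipschitz. It is bounded below at its median by \eqref{eq:shift} with $d\equiv a$. The tilted propensity scores are at least $\epsilon(1-|t|)/(1+|t|)$.
\end{remark}

\subsection{Proofs in Section~\ref{sec:estimation}}

Put $e_a=|\wh m_a-m_a|(|\wh v_a-v_a|+|\wh m_a-m_a|)$ and $C=\max(1,L/2)/\kappa$. For any policy $\wh d$ determined by the training sample, Lemma~\ref{lem:bias} and Assumption~\ref{as:estimates} give
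\begin{equation}
\label{eq:pointwise}
\big|\E[\wh\xi_{\wh d}\mid X,Z^{n,0}]-m_{\wh d}\big|\le C\,e_{\wh d}\,.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:fixed} and~\ref{thm:optimal}]
Let $(\wh d,d)$ stand for $(d,d)$ in Theorem~\ref{thm:fixed} and for $(\wh d^*,d^*)$ in Theorem~\ref{thm:optimal}. Put $D=\wh\xi_{\wh d}-\xi_d$. Since $\Pb\xi_d=\psi_d$,
\[
\wh\psi_{\wh d,\dr}-\psi_d-(\Pb_n-\Pb)\xi_d=\Pb_nD .
\]
Given the training sample, $\Pb_nD$ is an iid average with variance at most $\|D\|^2/n$. As $\|D\|=o_\Pb(1)$, the conditional Chebyshev inequality gives $\Pb_nD=\Pb D+o_\Pb(n^{-1/2})$. By \eqref{eq:pointwise} and Cauchy--Schwarz,
\[
|\Pb D|\le C\,\Pb(e_0+e_1)+\Pb|m_{\wh d}-m_d|\le CR_n+\Pb|m_{\wh d}-m_d| .
\]
In Theorem~\ref{thm:fixed} the last term is zero. In Theorem~\ref{thm:optimal}, let $\eta=\|\wh\gamma-\gamma\|_\infty$. Where the two policies disagree, zero lies between $\gamma$ and $\wh\gamma$, so $|m_{\wh d}-m_d|=|\gamma|\le\eta$ there. The last term is therefore at most $\eta\,\Pb(|\gamma|\le\eta)\le c^\alpha\eta^{1+\alpha}$. This proves both expansions.

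The normal limits follow from the central limit theorem and Slutsky's lemma, since $\Var(\xi_d)=\sigma_d^2$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:cmte}}

\begin{proof}[Proof of Theorem~\ref{thm:cmte}]
Let $X^n=(X_1,\dots,X_n)$, and write $\wh\gamma_\dr(x)-\wt\gamma(x)=B+G$, where $B$ is the conditional mean given $(Z^{n,0},X^n)$. Applying \eqref{eq:pointwise} to the two constant policies, and then Cauchy--Schwarz with weights $|w_i|$, gives
\[
|B|\le C\sum_i|w_i|\,(e_0+e_1)(X_i)\le C\sqrt{b(x)} .
\]
The observations are conditionally independent, so
\[
\E[G^2\mid Z^{n,0},X^n]\le\|\wh g-g\|_{w^2}^2\sum_iw_i^2,\qquad
\sigma_{\min}^2\sum_iw_i^2\le\Var\{\wt\gamma(x)\mid X^n\}.
\]
It follows that $\E[G^2/\|\wh g-g\|_{w^2}^2]\le\sigma_{\min}^{-2}\,\E[\{\wt\gamma(x)-\gamma(x)\}^2]$. By Markov's inequality, $G^2$ is of the order of the last term in the theorem. Finally,
\[
\{\wh\gamma_\dr(x)-\gamma(x)\}^2\le3\{\wt\gamma(x)-\gamma(x)\}^2+3B^2+3G^2. \qedhere
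\]
\end{proof}

\end{document}
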